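\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\SP}{\mathrm{SP}}

\title{Solve nonlinear parametric systems across bifurcations via a parameter-independent number of neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonlinear parametric system with bifurcations may have no solution that depends continuously on the parameter, and then no single neural network can solve it. In this paper, we determine, up to a constant factor, how many networks are needed so that at every parameter one of them has an arbitrarily small residual. For systems with $n\ge2$ unknowns and Brouwer degree $D\neq0$, the worst-case number lies between $nq/10$ and $4nq+3$, where $q$ is the largest prime power dividing $D$ and $q=1$ for $D=\pm1$. It does not depend on the number of parameters, the number of solutions, the types of bifurcations, or the accuracy. For degree one, which covers dissipative systems and Brouwer fixed points, $n+1$ networks suffice. For degree zero there is no such bound.
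\end{abstract}

\noindent\textbf{Keywords:} neural networks $\cdot$ nonlinear parametric systems $\cdot$ bifurcations $\cdot$ topological complexity

\section{Introduction}
Steady states of models in biology, physics, and engineering solve nonlinear systems that often involve many parameters. When the parameters vary, solutions merge, disappear, and change places. A solver that is trained once for the whole parameter space has to cope with all of these bifurcations.

Hao and Zheng \cite{HZ} introduced equation-driven neural networks (EDNNs), which fit a solution $\bu(\bp)$ by using both data and the residual of the equation. Their convergence analysis assumes that $\bu(\bp)$ is continuous. On a parameter set that extends across bifurcations, this assumption fails already for $u^3-u=p$. The natural remedy is to produce several outputs. One network is trained for each branch in \cite{HZ}, multiple choice learning keeps the best of several predictions \cite{GBK}, and weight-tied dynamics represent finitely many branches at once \cite{JL}. However, the number of branches can be enormous, and with several parameters they cannot be labeled consistently. Whether the equation-driven approach scales therefore depends on how many networks it needs.

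This is a topological question. Browder's theorem and its extensions give connected sets of solutions, but no continuous choice \cite{SS}. The least number of continuous local choices is the genus of Schwarz \cite{Sch}, which Smale used to count the branchings of root-finding algorithms \cite{Sm}. For $d$ parameters, the classical upper bound is $d+1$. Vassiliev studied a single complex or real polynomial equation \cite{V92,V11}, and he raised the question for approximate solutions of real systems \cite[Section 2]{V15}. For general systems we know of no earlier bound that is independent of both $d$ and the number of solutions.

In this paper, we show that the order of the required number $\kappa(n,D)$ of networks is determined by the number $n\geq2$ of unknowns and the Brouwer degree $D\ne0$:
\begin{equation}\label{main}
\frac{n\,q(D)}{10}\le\kappa(n,D)\le4n\,q(D)+3,\qquad \kappa(n,\pm1)\le n+1.
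\end{equation}
Here $q(D)$ is the largest prime power dividing $D$, and $q(\pm1)=1$.

The upper bounds come from iterating a self-map that kills homology. This idea is borrowed from the theory of group actions \cite{CF,Ba,AKS}, as is the use of coprime binomial coefficients \cite{AKS}. Here there is no group, and we build the self-map from the equation. The hardest lower bound is the one for $D=\pm1$, where the usual cup-length estimate gives nothing. Our argument for it forces the networks to choose solutions that are fixed by a symmetry. It was suggested by the Sullivan conjecture \cite{Ca}, but does not use it.

Section 2 formulates the problem; Section 3 proves \eqref{main}; Section 4 works out several examples; Section 5 concludes.

\section{EDNNs with several networks}
Let $B=B^n$ be the closed unit ball in $\R^n$ and let $E\subset\R^d$ be compact. We consider
\begin{equation}\label{sys}
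\F(\bu,\bp)=\mathbf{0},\qquad \F:B\times E\to\R^n\ \text{continuous}.
\end{equation}
We call \eqref{sys} a \emph{system of degree $D$} if it has no solution on $\partial B\times E$ and $\F(\cdot,\bp)$ has Brouwer degree $D$ for every $\bp$. Other balls are covered by rescaling. No smoothness or nondegeneracy is assumed. A dissipative system, meaning $\bu\cdot\F>0$ on $\partial B$, has degree one. Changing the sign of one equation replaces $D$ by $-D$, so we assume $D>0$ in the proofs.

Given $k$ networks $\bu_1,\dots,\bu_k:E\to B$, the solver evaluates all of them and returns the output with the smallest residual. Its uniform loss is
\begin{equation}\label{loss}
\mathcal L(\bu_1,\dots,\bu_k)=\max_{\bp\in E}\ \min_{1\le i\le k}\|\F(\bu_i(\bp),\bp)\|.
\end{equation}
We say that \emph{$k$ networks solve the system} if the infimum of \eqref{loss}, over networks of arbitrary width, is zero. Then $\kappa(n,D)$ is the least $k$ such that $k$ networks solve every system of degree $D$ with $n$ unknowns, for all $d$ and $E$.

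One-hidden-layer networks with a continuous nonpolynomial activation, such as ReLU or the sigmoid, are dense in $C(E)$ \cite{LLPS}. After a continuous map $E\to B$ is multiplied by a constant slightly less than one, its close approximations also take values in $B$. Hence we may work with arbitrary continuous maps $\bu_i$.

We will use the join $A^{*k}$ of $k$ copies of a space $A$. Its points are formal sums $\sum_i\lambda_iz_i$ with $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. Slot $i$ carries the weight $\lambda_i$ and the label $z_i\in A$, and the label is forgotten when $\lambda_i=0$. With Milnor's topology, $A^{*k}$ is a subspace of $B^{*k}$ for $A\subset B$, and it is simply connected if $A\neq\emptyset$ and $k\ge3$ \cite{Mi}.

\section{Convergence Analysis}
In this section, we first prove that the loss \eqref{loss} can be driven to zero with the stated number of networks. Then we construct systems for which fewer networks leave it bounded away from zero.

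\subsection{Upper bounds}
We begin with two normalizations.

\begin{lemma}\label{normal}
Let $P\subset\R^d$ be compact and $m\ge2$.
\begin{enumerate}
\item[(a)] Let $\Omega\subset\R^m\times P$ be open, and let $H:\Omega\to\R^m$ be continuous, with compact zero set and with degree $D$ for every $\bp$. Then there is a system of degree $D$ on $B^{m+1}\times P$ whose zeros are exactly the points $(\iota(y),\bp)$ with $H(y,\bp)=0$. Here $\iota:\R^m\to B^{m+1}$ is a fixed embedding.
\item[(b)] Let $P$ be a polyhedron and $\F$ a system of degree one on $B^m\times P$. Then there is a continuous $\Phi:\R^m\times P\to\R^m$, with $\Phi(y,\bp)=y$ for $\|y\|\ge1$, whose zeros are exactly the points $(\bu/2,\bp)$ with $\F(\bu,\bp)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a continuous $\chi\ge0$ that has compact support in $\Omega$ and is positive on the zeros of $H$. Identify $\R^m\cup\{\infty\}$ with $S^m$, so that $\infty$ and $0$ become the poles $N$ and $-N$. Then $H/\chi$, set equal to $\infty$ where $\chi=0$, is a continuous family of maps $h_\bp:S^m\to S^m$ of degree $D$. For $y\in S^m$ and $0\le t\le1$ put $\F(ty,\bp)=th_\bp(y)+(1-t)N$. This vanishes exactly when $t=1/2$ and $h_\bp(y)=-N$.

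(b) Let $h_\bp$ be the restriction of $\F/\|\F\|$ to $S^{m-1}$. The degree-one self-maps of $S^{m-1}$ form a path-connected topological monoid, so the homotopy classes of maps from $P$ into it form a group. Choose a family $h'_\bp$ such that the family $h'_\bp\circ h_\bp$ is homotopic to the identity. The map $\|\F\|\,h'_\bp(\F/\|\F\|)$ has the same zeros as $\F$. Place it on the ball of radius $1/2$, and use the homotopy to join it to the identity without zeros on $1/2\le\|y\|\le1$.
\end{proof}

The next lemma is the main step. It applies when each zero of an auxiliary degree-one system provides a list of candidate solutions, most of which are accurate.

\begin{lemma}\label{key}
Let $P$ be a compact polyhedron, $\F:B\times P\to\R^n$ continuous, and $\varepsilon>0$. Let $m\ge2$, $c\ge1$, and $k=m+2c-1$. Let $\Phi:\R^m\times P\to\R^m$ and $s_1,\dots,s_k:\R^m\to B$ be continuous, with $\Phi(y,\bp)=y$ for $\|y\|\ge1$. Assume that, at every zero $(y,\bp)$ of $\Phi$, the inequality $\|\F(s_i(y),\bp)\|<\varepsilon$ fails for at most $c-1$ indices $i$. Then there are continuous $\bu_1,\dots,\bu_k:P\to B$ with $\mathcal L<2\varepsilon$.
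\end{lemma}

\begin{proof}
Write $t_+=\max(t,0)$ and define
\[
A_\bp=\{\bu\in B:\|\F(\bu,\bp)\|<\varepsilon\},\qquad g_i(y,\bp)=\big(\varepsilon-\|\F(s_i(y),\bp)\|\big)_+ .
\]
Call $y$ \emph{good for $\bp$} if at most $c-1$ of the numbers $g_i(y,\bp)$ vanish. By compactness there is $\delta\in(0,1)$ such that $y$ is good whenever $\|\Phi(y,\bp)\|\le\delta$. Since $\Phi(\cdot,\bp)$ has a zero, $A_\bp$ is nonempty. We will construct maps $G_\bp:B^{*k}\to B^{*k}$, continuous in $\bp$, such that
\begin{equation}\label{kill}
\text{if }A_\bp\subset A\subset B,\text{ then }G_\bp\text{ preserves }A^{*k}\text{ and induces zero on }\widetilde H_*(A^{*k};\Z).
\end{equation}

\emph{Step 1: a null-homotopic map for each good point.}
For a weight vector $\lambda$, put $\mu_i=(\lambda_i-\frac1{2k})_+$, and let $t=t(\lambda)$ be twice the $c$-th smallest $\mu_i$. For good $y$, define $\Gamma_{y,\bp}(\sum\lambda_iz_i)$ by filling slot $i$ with
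\begin{equation}\label{gamma}
\begin{cases}
\text{label }z_i\text{ and weight }\mu_i-t,&\text{if }\mu_i\ge t,\\
\text{label }s_i(y)\text{ and weight }g_i(y,\bp)(t-\mu_i),&\text{if }\mu_i\le t,
\end{cases}
\end{equation}
and normalizing the weights. Their sum is positive. Indeed, if $t=0$ it equals $\sum\mu_i>0$. If $t>0$, at least $c$ indices have $\mu_i<t$, and one of these has $g_i>0$.

Every new label of positive weight lies in $A_\bp$, so $\Gamma_{y,\bp}$ preserves $A^{*k}$. Replacing $t$ by $t+h$ in \eqref{gamma}, for $0\le h\le1$, deforms it into a map with values in the simplex spanned by the labels $s_i(y)$ with $g_i>0$. Thus $\Gamma_{y,\bp}$ is null-homotopic on $A^{*k}$. Moreover, $t=0$ and $y$ plays no role unless $\lambda$ belongs to the compact set
\[
C=\{\lambda:\ \lambda_i\ge\tfrac1{2k}\text{ for at least }k-c+1\text{ indices}\}.
\]

\emph{Step 2: coordinates on the weights.}
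By Gale's lemma \cite{Ga}, there are $k=m+2c-1$ vectors $w_i\in\R^m$ such that every open half-space bounded by a hyperplane through $0$ contains at least $c$ of them. Let $v\in\R^m$ act on weight vectors by multiplying $\lambda_i$ by $e^{\langle v,w_i\rangle}$ and normalizing. This action preserves supports.

Let $U\supset C$ be the open set of weight vectors with at most $c-1$ zero entries. For $\lambda\in U$, the function $v\mapsto\sum\lambda_ie^{-\langle v,w_i\rangle}$ is strictly convex and coercive, locally uniformly in $\lambda$. Its minimizer $\tau(\lambda)$ is continuous and satisfies $\tau(v\cdot\lambda)=\tau(\lambda)+v$. Hence $U\cong U_0\times\R^m$, where $U_0=\tau^{-1}(0)$, and we write $\lambda=(\lambda^0,v)$ with $v=\tau(\lambda)$. After multiplying all $w_i$ by a large constant, we have $\|\tau\|<\delta$ on $C$. Fix a continuous, compactly supported $\beta:U_0\to[0,1]$ that equals $1$ on the projection of $C$.

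\emph{Step 3: the map $G_\bp$.}
For $\lambda=(\lambda^0,v)\in U$, set
\begin{equation}\label{G}
\lambda'=\big(\lambda^0,\ v+\beta(\lambda^0)(\Phi(v,\bp)-v)\big),\qquad
G_\bp\Big(\sum\lambda_iz_i\Big)=\Gamma_{v,\bp}\Big(\sum\lambda'_iz_i\Big).
\end{equation}
We have $\lambda'=\lambda$ outside a compact subset of $U$, and we also put $\lambda'=\lambda$ outside $U$. The subscript $v$ matters only if $\lambda'\in C$. In that case $\beta(\lambda^0)=1$ and $\|\Phi(v,\bp)\|<\delta$, so $v$ is good. The formula is jointly continuous on each of the closed sets $\{\lambda'\in C\}$ and $\{t(\lambda')=0\}$, which cover the domain. Therefore $G_\bp$ is a continuous family, and it preserves $A^{*k}$.

\emph{Step 4: homology.}
Fix $\bp$ and $A$. Choose a compact polyhedron $Y$ of good points that contains $\{\|\Phi(\cdot,\bp)\|\le\delta\}$, and a point $y_0\in Y$. Let $M$ be the quotient of $\R^m\times Y$ in which $\{v\}\times Y$ is collapsed to a point whenever $\|v\|\ge\delta$. Then $M\simeq S^{m-1}*Y$. So $M$ is $(m-1)$-connected and $\pi_m(M)\cong\widetilde H_0(Y)$.

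Consider the maps $\psi=[\psi_1,\psi_2]:\R^m\to M$ with $\psi_1(v)=v$ for $\|v\|\ge1$. Each gives a self-map $G^\psi$ of $A^{*k}$: in \eqref{G}, replace $\Phi(v,\bp)$ by $\psi_1(v)$ and the subscript $v$ by $\psi_2(v)$. Homotopic choices of $\psi$ give homotopic self-maps. The choice $\psi(v)=[\Phi(v,\bp),v]$ gives $G_\bp$, and the choice $\psi^y(v)=[v,y]$ gives $\Gamma_{y,\bp}$.

Taking the difference with $\psi^{y_0}$ identifies the homotopy classes of such $\psi$ with $\pi_m(M)$, and the classes of the $\psi^y$ generate this group. Let $e(\psi)$ be the endomorphism of $\widetilde H_*(A^{*k})$ induced by $G^\psi$. By Step 1, $e(\psi^y)=0$ for all $y\in Y$.

We claim that $e$ is additive. Represent two classes by maps $\psi'$ and $\psi''$ that differ from $\psi^{y_0}$ only in two disjoint small closed balls. Making both changes gives a map $\psi$ that represents the sum. The self-maps $G^{\psi'}$ and $G^{\psi''}$ differ from $\Gamma_{y_0,\bp}$ only on two disjoint closed sets. On every singular simplex that meets at most one of these sets, the induced chain maps satisfy
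\[
G^{\psi}_\#+(\Gamma_{y_0,\bp})_\#=G^{\psi'}_\#+G^{\psi''}_\# .
\]
Such simplices compute homology, so $e(\psi)=e(\psi')+e(\psi'')$. Thus $e$ vanishes identically, which proves \eqref{kill}.

Since $k\ge3$, the mapping telescope of $G_\bp$ on $A^{*k}$ is simply connected, and by \eqref{kill} it is acyclic. By the Hurewicz theorem all its homotopy groups vanish. Consequently, every map from a sphere to $A^{*k}$ becomes null-homotopic after composition with a sufficiently high iterate of $G_\bp$.

\emph{Step 5: induction over the parameter space.}
Triangulate $P$ so finely that $\|\F(\bu,\bp)-\F(\bu,\bp')\|<\varepsilon$ for all $\bu$ whenever $\bp,\bp'$ lie in a common simplex. For a closed simplex $\sigma$, let $A_\sigma=\bigcup_{\bp\in\sigma}A_\bp$. We construct $\varphi:P\to B^{*k}$ with $\varphi(\sigma)\subset A_\sigma^{*k}$ for all $\sigma$, starting with any admissible values at the vertices.

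Suppose $\varphi$ is defined on the $j$-skeleton. Replace it by $\bp\mapsto G_\bp^N(\varphi(\bp))$, where $G_\bp^N$ is the $N$-th iterate. The required inclusions still hold. Let $\sigma$ be a $(j+1)$-simplex and $\bp_0\in\sigma$. Moving the subscript $\bp$ linearly to $\bp_0$ shows that the new map on $\partial\sigma$ is homotopic in $A_\sigma^{*k}$ to $G_{\bp_0}^N\circ\varphi|_{\partial\sigma}$. By Step 4, one $N$ makes this null-homotopic for all of the finitely many $\sigma$. So the new map extends to the $(j+1)$-skeleton.

Finally, write $\varphi(\bp)=\sum\lambda_i(\bp)z_i(\bp)$. By Tietze's theorem, $z_i$ extends from $\{\lambda_i\ge1/k\}$ to a continuous $\bu_i:P\to B$. These $k$ sets cover $P$, and $\bu_i$ has residual less than $2\varepsilon$ on the $i$-th one.
\end{proof}

For degree one, the system itself serves as the auxiliary system. For other degrees, we build one whose unknowns are unordered tuples of solutions.

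\begin{theorem}\label{upper}
Let $n\ge2$ and $D\neq0$. Then $\kappa(n,\pm1)\le n+1$ and $\kappa(n,D)\le4n\,q(D)+3$.
\end{theorem}

\begin{proof}
Extend $\F$ continuously in $\bp$. It remains a system of degree $D$ over a small compact polyhedral neighborhood $P$ of $E$. Let $\varepsilon$ be smaller than the minimum of $\|\F\|$ on $\partial B\times P$.

If $D=1$, take $\Phi$ from Lemma~\ref{normal}(b), and let every $s_i(y)$ be the point of $B$ nearest to $2y$. Lemma~\ref{key} with $m=n$ and $c=1$ gives the first bound.

In general, let $q=q(D)$ and $1\le j\le q$. Write $\SP^j(X)$ for the space of multisets of $j$ points of $X$. For small $h>0$, the Euler step $T_\bp(\bu)=\bu-h\F(\bu,\bp)$ induces a map $\SP^j(T_\bp):\SP^j(B)\to\SP^j(2B)$. A fixed multiset is a union of periodic orbits of length at most $q$. The values of $\F$ along such an orbit sum to zero, and the orbit has diameter $O(h)$. Hence, for all small $h$,
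\begin{equation}\label{orbit}
\|\F(\bu,\bp)\|<\varepsilon/2\quad\text{for every point $\bu$ of a fixed multiset of }\SP^j(T_\bp).
\end{equation}
In particular, no such point lies on $\partial B$.

The fixed point index of $\SP^j(T_\bp)$ is
\[
I_j=\binom{D+j-1}{j}.
\]
This is a case of a formula of Dold \cite{Do}, and it can be seen as follows. By Hopf's theorem, $\F(\cdot,\bp)$ is homotopic, without zeros on $\partial B$, to a map that has exactly $D$ zeros $a_i$ and equals $\bu-a_i$ near $a_i$. By the argument for \eqref{orbit}, the index does not change when we decrease $h$ and then perform this homotopy. For the final map and small $h$, the fixed multisets are the $I_j$ multisets formed from the $a_i$. Each is attracting and has index one.

Next, $\gcd(I_1,\dots,I_q)=1$. Indeed, $I_1=D$. If a prime $\ell$ divides $D$ and $j\le q$ is the largest power of $\ell$ dividing $D$, then
\[
I_j=\frac Dj\prod_{i=1}^{j-1}\frac{D+i}{i},
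\]
and every factor has $\ell$-adic valuation zero. Choose integers $b_j$ with $\sum b_jI_j=1$.

The compact polyhedron $\SP^j(2B)$ has dimension $nj$. Embed it in $\R^{2nq+1}$, with a retraction $r$ from a bounded open neighborhood. On $r^{-1}(\SP^j(\operatorname{int}B))\times P$ define
\[
H_j(y,\bp)=y-\SP^j(T_\bp)(r(y)).
\]
Its zeros are the fixed multisets, they form a compact set, and its degree is $I_j$. Take $|b_j|$ copies of $H_j$ for each $j$, translate their domains to be disjoint, and compose with a reflection when $b_j<0$. The union has degree one. The two parts of Lemma~\ref{normal} turn it into a map $\Phi$ as in Lemma~\ref{key}, with $m=2nq+2$. For every $\bp$, the zeros of $\Phi(\cdot,\bp)$ are fixed multisets, and they lie in one compact set $X\subset\R^m$, a disjoint union of copies of the spaces $\SP^j(B)$. Note that $\dim X\le nq$.

Put $c=nq+1$ and $k=m+2c-1=4nq+3$. By Ostrand's theorem \cite{Os}, $X$ has $k$ finite families of arbitrarily small open sets, with disjoint closures within each family, such that any $nq+1$ of the families cover $X$. On the closure of each set of the $i$-th family, let $s_i$ be constant, equal to one point of one multiset in that set. Extend $s_i$ continuously to a map $\R^m\to B$. If the sets are small enough, \eqref{orbit} gives $\|\F(s_i(y),\bp)\|<\varepsilon$ at each zero $(y,\bp)$ of $\Phi$ for which the $i$-th family covers $y$. At most $nq=c-1$ families miss $y$, so Lemma~\ref{key} applies.
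\end{proof}

\begin{remark}
The theorem holds for any compact metric parameter space, since $\F$ is uniformly approximated by $\sum_l\phi_l(\bp)\F(\cdot,\bp_l)$ for a fine finite partition of unity $(\phi_l)$. For example, for $n\geq2$ and each $\varepsilon>0$ there are $n+1$ continuous maps from the set of all $1$-Lipschitz maps $T:B\to B$ to $B$, one of which always returns a point with $\|T(\bu)-\bu\|<\varepsilon$. To see this, take $\F=\bu-(1-\varepsilon/2)T(\bu)$ with $\varepsilon<1$.
\end{remark}

\subsection{Lower bounds}
Our hard systems have solution sets that are finite coverings of the parameter set. The \emph{genus} of a covering $X\to E$ is the least number of open sets that cover $E$ and admit continuous sections.

\begin{lemma}\label{cover}
Let $n\ge3$, and let $X\to E$ be a finite covering of a compact set $E\subset\R^d$. Suppose that $y:X\to\R^{n-1}$ is continuous and injective on each fiber, and that $\nu:X\to\Z\setminus\{0\}$ is locally constant with sum $D$ on each fiber. Then $\kappa(n,D)$ is at least the genus of $X\to E$.
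\end{lemma}

\begin{proof}
On $\R^{n-1}=\mathbb C\times\R^{n-3}$, let $h_\nu(z,w)$ be $(z^\nu,w)$ for $\nu>0$ and $(\bar z^{|\nu|},w)$ for $\nu<0$. For each $x$ over $\bp$, put $H(\bu,\bp)=h_{\nu(x)}(\bu-y(x))$ on a ball of small fixed radius about $y(x)$. Lemma~\ref{normal}(a) gives a system of degree $D$ whose solution set is a copy of $X$. By compactness, a point with sufficiently small residual is close to exactly one solution at the same parameter. So if $\mathcal L<\varepsilon$ with $\varepsilon$ small, the $k$ open sets $\{\bp:\|\F(\bu_i(\bp),\bp)\|<\varepsilon\}$ cover $E$ and admit sections.
\end{proof}

When $|D|>1$, a known result on configuration spaces supplies the covering.

\begin{theorem}\label{lowerq}
If $n\ge2$ and $|D|>1$, then $\kappa(n,D)\ge n\,q(D)/6$.
\end{theorem}

\begin{proof}
Write $q=q(D)=\ell^a$ and $V=(\Z/\ell)^a$. For $m\ge2$, let $\mathcal C$ be the space of injective maps $V\to\R^m$, on which $V$ acts freely by translation. Blagojevi\'c, L\"uck, and Ziegler \cite{BLZ} show that $H^i(BV;\mathbb F_\ell)\to H^i(\mathcal C/V;\mathbb F_\ell)$ is injective for $i<N:=(m-1)(q-q/\ell)$. Choose a compact polyhedron $E\subset\mathcal C/V$ on which a class from $H^{N-1}(BV;\mathbb F_\ell)$ is nonzero, and let $X$ be its preimage in $\mathcal C$. If $X\to E$ has genus $k$, its classifying map factors through the $(k-1)$-dimensional complex $V^{*k}/V$. Hence $k\ge N\ge(m-1)q/2$.

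For $n\ge3$, apply Lemma~\ref{cover} with $m=n-1$, $y(x)=x(0)$, and $\nu=D/q$. This gives $\kappa(n,D)\ge(n-2)q/2\ge nq/6$. For $n=2$, take $m=2$. The polynomial $\prod_{g\in V}(z-x(g))^{D/q}$ has degree $D$ and solution set $X$, so the same reasoning gives $\kappa(2,D)\ge q/2$.
\end{proof}

For degree one, no symmetry of prime order can move all solutions. We use symmetries that change with the parameter and fix different solutions in different regions.

\begin{theorem}\label{lowerone}
If $k\geq1$ and $n\ge10k$, then $\kappa(n,\pm1)>k$.
\end{theorem}

\begin{proof}
\emph{Step 1: the covering.}
Let $\Delta$ be the $k$-simplex with barycentric coordinates $x_0,\dots,x_k$, and let $\eta=(k+1)^{-2}$. For each nonempty proper subset $S$ of $\{0,\dots,k\}$, define
\[
K_S=\{x\in\Delta:\ x_i-x_l\ge\eta\ \text{ for all }i\in S,\ l\notin S\}.
\]
For a given $x$, the sets $S$ with $x\in K_S$ are nested, and they lie in the support of $x$. Every $x\in\partial\Delta$ belongs to some $K_S$, because its sorted coordinates have a gap of at least $\eta$.

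Let $\Lambda$ consist of the labels $(T,+)$ for all $T\subset\{0,\dots,k\}$ and $(T,-)$ for all nonempty $T$. The signs sum to one. Let $\alpha_S$ be the involution of $\Lambda$ that fixes $(T,-)$ when $T\subset S$, and in every other label replaces $T$ by the symmetric difference $T\triangle S$. If $S'\subset S$, then $\alpha_{S'}$ commutes with $\alpha_S$ and moves every label that $\alpha_S$ moves.

Put $r=4k-1$ and consider the products of spheres
\[
Q_j=S^{r}\times S^{2r}\times\dots\times S^{2^{j-1}r},\qquad \dim Q_j=(2^j-1)r,\qquad Q=Q_k,
\]
with $Q_0$ a point. The group $V=(\Z/2)^k$ acts on $Q_j$. Its generator $e_i$ is the antipodal map of the $i$-th factor if $i\le j$, and acts trivially if $i>j$. Let $X_j$ be the quotient of $\Delta\times Q_j\times\Lambda$ by
\begin{equation}\label{glue}
(x,\omega,a)\sim(x,e_{|S|}\omega,\alpha_Sa)\qquad\text{for }x\in K_S.
\end{equation}
Let $P$ be the corresponding quotient of $\Delta\times Q$. These spaces are compact, metrizable, and finite-dimensional, so they embed in Euclidean spaces. Since $V$ acts freely on $Q$, the map $X_k\to P$ is a covering with fiber $\Lambda$, and the sign is locally constant on $X_k$. Functions on $X_j$ pull back to $X_k$. As $\dim X_0=k$, there is an embedding $f_0:X_0\to\R^{2k+1}$.

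Steps 2 and 3 embed the fibers of $X_k$ in $\R^{10k-1}$ over a subset $E\subset P$. Step 4 shows that the genus over $E$ exceeds $k$.

\emph{Step 2: general position.}
A \emph{flag} is a chain $\pi=(S_1\subset\dots\subset S_k)$ with $|S_j|=j$. Put $L_\pi(x)=\sum_j\sum_{i\in S_j}x_i$. Choose generic numbers $\epsilon_{j,\pi}\in(0,\eta)$ for $1\le j\le k$. Let $C_{j,\pi}$ be the set of $x\in\Delta$ at which $\pi$ maximizes $L_\pi(x)+\epsilon_{j,\pi}$. For each $j$, these closed sets cover $\Delta$. They have two properties.
\begin{enumerate}
\item[(i)] If $x\in C_{j,\pi}\cap K_S$, then $S$ belongs to $\pi$. Otherwise $L_\pi(x)$ would be at least $\eta$ below its value for a flag that sorts the coordinates of $x$.
\item[(ii)] Each $x$ lies in at most $2k$ of the sets $C_{j,\pi}$. Otherwise the ties would give more than $k$ affine equations for $x$ with independent generic constant terms.
\end{enumerate}

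For a label $a=(T,\pm)$, expand the indicator of $T$ modulo $2$ in the basis formed by the indicators of $S_1,\dots,S_k$ and $\{0,\dots,k\}$. Let $\gamma_\pi(a)\in V$ consist of the first $k$ coefficients. Then $\gamma_\pi(\alpha_{S_i}a)=\gamma_\pi(a)+e_i$ whenever $\alpha_{S_i}$ moves $a$. Fix $j$ and $\pi$, and for labels $a$ moved by $\alpha_{S_j}$ define
\[
\rho_a:\Delta\times Q_j\to X_j,\qquad \rho_a(x,\omega)=[x,\gamma_\pi(a)\omega,a].
\]
If $x\in C_{j,\pi}$, the point $\rho_a(x,\omega)$ determines $(x,\omega)$ even when $a$ is unknown. Indeed, by (i) only sets $S_i$ of $\pi$ occur in \eqref{glue}. For $i\le j$, the involution $\alpha_{S_i}$ moves $a$, and for $i>j$ the generator $e_i$ acts trivially on $Q_j$. In both cases $\gamma_\pi(a)\omega'\in Q_j$ is unchanged when $(x,\omega',a)$ is replaced by an equivalent triple.

Given a continuous $f_j:X_j\to\R^{2r}$, put
\[
\mu_{j,\pi}(x,\omega)=\min_{a:\ \alpha_{S_j}a\ne a}\big\|f_j(\rho_a(x,\omega))-f_j(\rho_a(x,e_j\omega))\big\|.
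\]
We claim that $f_j$ can be chosen so that
\begin{equation}\label{generic}
\max_{g\in V}\mu_{j,\pi}(x,g\omega)>0\qquad\text{for all }\pi,\ x\in C_{j,\pi},\ \omega\in Q_j.
\end{equation}
If \eqref{generic} fails, there are labels $a_g$ such that
\begin{equation}\label{collide}
f_j(\rho_{a_g}(x,g\omega))-f_j(\rho_{a_g}(x,e_jg\omega))=0\qquad\text{for all }g\in\langle e_1,\dots,e_{j-1}\rangle.
\end{equation}
Fix $\pi$ and these labels, and let $N$ be a sufficiently small compact neighborhood of a point in $C_{j,\pi}\times Q_j$. The $2^j$ maps to which $f_j$ is applied in \eqref{collide} embed $N$ with pairwise disjoint images. By Tietze's theorem, every small perturbation of the left-hand sides on $N$ comes from a small perturbation of $f_j$. There are $2^jr$ scalar equations, and $\dim N\le k+(2^j-1)r<2^jr$. Hence the maps $f_j$ for which \eqref{collide} has no solution in $N$ form an open dense set. Intersecting finitely many such sets proves the claim.

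\emph{Step 3: an embedding of the fibers.}
By (ii), there are continuous functions $\beta_{j,\pi}\ge0$ on $\Delta$, positive on $C_{j,\pi}$, of which at most $2k$ are nonzero at any point. Choose vectors $w_{j,\pi}\in\R^{2k}$ such that any $2k$ of them are linearly independent. Define
\[
R(x,\omega)=\sum_{j,\pi}\beta_{j,\pi}(x)\,\mu_{j,\pi}(x,\omega)\,w_{j,\pi},
\]
and let $W_0$ be the set of $(x,\omega)\in\Delta\times Q$ such that $R(x,g\omega)$ is independent of $g\in V$. It is compact and $V$-invariant. Let $E$ be its image in $P$.

If $(x,\omega)\in W_0$ and $x\in C_{j,\pi}$, the numbers $\mu_{j,\pi}(x,g\omega)$ are equal by linear independence. By \eqref{generic}, they are all positive. Now suppose that $x\in K_S$ with $|S|=j$, and that $\alpha_S$ moves $a$. Choose $\pi$ with $x\in C_{j,\pi}$, so that $S=S_j$ by (i). Taking $g=\gamma_\pi(a)$ and using \eqref{glue}, we obtain
\begin{equation}\label{sep}
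\big\|f_j[x,\omega,a]-f_j[x,\omega,\alpha_Sa]\big\|\ge c_0>0,
\end{equation}
where $c_0$ is uniform by compactness.

For small $\delta>0$, the map
\[
y=\Big(f_0,\ \sum_{j=1}^k\delta^jf_j\Big):X_k\to\R^{2k+1}\times\R^{2r}=\R^{10k-1}
\]
is injective on each fiber over $E$. To see this, suppose that $f_0$ agrees at two different labels $a,b$ over $(x,\omega)\in W_0$. Then $b$ is obtained from $a$ by a product of commuting involutions $\alpha_S$ with $x\in K_S$. Take a shortest such product, let $S$ be its smallest set, and put $j=|S|$. Then $\alpha_Sa\ne a$. By \eqref{glue}, the labels $a$ and $b$ give the same point of $X_i$ for $i<j$, while $\alpha_Sa$ and $b$ give the same point of $X_j$. By \eqref{sep}, the two values of $y$ differ by at least $c_0\delta^j-O(\delta^{j+1})>0$.

By Lemma~\ref{cover}, with the signs as $\nu$, it remains to show that the covering has genus greater than $k$ over $E$.

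\emph{Step 4: a Borsuk--Ulam argument.}
Suppose that $k$ open sets with sections cover $E$. Use a subordinate partition of unity as weights and the sections as labels. This gives a continuous map $s:W_0\to\Lambda^{*k}$ with
\begin{equation}\label{equiv}
s(x,e_{|S|}\omega)=\alpha_S\,s(x,\omega)\qquad\text{for }x\in K_S.
\end{equation}
Embed the $(k-1)$-dimensional complex $\Lambda^{*k}$ in $\R^{2k-1}$, and extend $s$ to a continuous map $\Delta\times Q\to\R^{2k-1}$. Then $\Psi=(R,s)$ takes values in $\R^r$. For each nontrivial character $\chi:V\to\{\pm1\}$, let $L_\chi$ be the associated line bundle over $Q/V$. The sums
\[
\Theta(x,\omega)=\Big(\sum_{g\in V}\chi(g)\Psi(x,g\omega)\Big)_{\chi\neq1}
\]
define a section of $\xi=\bigoplus_{\chi\ne1}L_\chi^{\oplus r}$ over $\Delta\times Q/V$. Its zero set $W$ consists of the orbits on which $\Psi$ is constant. In particular $W\subset W_0/V$, and $s$ is well defined on $W$.

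The rank of $\xi$ is $(2^k-1)r=\dim Q$. The space $Q/V$ is a product of real projective spaces. Let $t_1,\dots,t_k$ be the generators of its mod $2$ cohomology. The top Stiefel--Whitney class of $\xi$ is
\[
\prod_{\emptyset\ne I\subset\{1,\dots,k\}}\Big(\sum_{i\in I}t_i\Big)^r.
\]
In the lexicographic order with $t_k>\dots>t_1$, its leading monomial is $\prod_jt_j^{2^{j-1}r}$, which generates the top cohomology of $Q/V$. Thus a generic section $\Theta_0$ of $\xi$ over $Q/V$ has an odd number of zeros.

Send each label $(T,\pm)$ to a vertex of $\Delta$, chosen in $T$ if $T\neq\emptyset$, and extend linearly to $\Lambda^{*k}$. Composing with $s$ gives $\varphi:W\to\Delta$. Each value involves at most $k$ vertices, so $\varphi(W)\subset\partial\Delta$. At a point of $W$ with $x\in K_S$, equation \eqref{equiv} shows that all labels of positive weight are fixed by $\alpha_S$. They have the form $(T,-)$ with $T\subset S$, so $\varphi$ lies in the face spanned by $S$. Consequently, at each point of $W$ with $x\in\partial\Delta$, the segment from $\varphi$ to $x$ stays in $\partial\Delta$.

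Extend $\varphi$ continuously to a map $\Delta\times Q/V\to\Delta$, and let $\bar x$ be the barycenter of $\Delta$. The section $(\varphi-\bar x,\Theta)$ of $\R^k\oplus\xi$ has no zeros. On $\partial\Delta\times Q/V$, linear homotopies without zeros deform it first to $(x-\bar x,\Theta)$ and then to $(x-\bar x,\Theta_0)$. The last section has an odd number of transverse zeros in the interior. This contradicts the homotopy invariance of the relative Euler number modulo $2$.
\end{proof}

Theorems~\ref{upper}, \ref{lowerq}, and \ref{lowerone}, together with the trivial bound $\kappa\geq1$, give \eqref{main}.

\section{Examples}

\subsection{General polynomial systems}
Let $N$ be odd, let $n\ge2$, and consider
\begin{equation}\label{poly}
u_i^N+\sum_{|\alpha|<N}p_{i,\alpha}\bu^\alpha=0,\qquad i=1,\dots,n,
\end{equation}
where the coefficients range over a box. This is a multivariate form of the polynomial example in \cite{HZ}. It is dissipative on a large ball, so $n+1$ networks solve it for every $N$. When $n=10$ and $N=5$, there are $10010$ parameters and up to $5^{10}$ solutions, and $11$ networks suffice.

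\begin{remark}
For one monic polynomial $f(u,\bp)$ of odd degree $N$, we may append the equation $v=0$ and use three networks. The same applies to $\int_{u-\varepsilon}^{u+\varepsilon}f(t,\bp)\,dt$. Near each zero of this integral, $f$ changes sign within distance $\varepsilon$, so three functions also locate a real root to within $\varepsilon$. We point out that this conflicts with the lower bound $\log_2N$ stated in \cite{V11}. No result of that paper is used here.
\end{remark}

\subsection{Two dimensional example}
The bound $n+1$ is exact for $n=2$. Let $\bp=(p_1,p_2)$ range over the torus $|p_1|=|p_2|=1$ in $\mathbb C^2$. For $|z|\le5$, put
\[
F(z,\bp)=\prod_{a^3=p_1,\ b^3=p_2}\Big(z-a-\frac b{10}\Big)\ \prod_{a^2=p_1,\ b^2=p_2}\overline{\Big(z-3-a-\frac b{10}\Big)}^{\,2}.
\]
The degree is $9-8=1$. The solution set is the disjoint union of the coverings of the torus given by cubing and by squaring.

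Suppose that an open set $U$ admits a continuous solution. Then the class in $\Z^2$ of any loop in $U$ is divisible by $2$ or by $3$. A simple closed curve on the torus has zero or primitive class, so all simple loops in $U$ have class zero. These loops generate $H_1(U)$, and hence every degree-one cohomology class of the torus vanishes on $U$. Two such sets cannot cover the torus, because its cup product is nonzero. Therefore $\kappa(2,\pm1)=3$.

\subsection{Systems of degree zero}
The hypothesis $D\ne0$ cannot be replaced by the existence of a solution at every parameter. Let $E$ be the $d$-simplex, choose distinct interior points $a_0,\dots,a_d$ of $B$, and put
\[
\F(\bu,\bp)=\Big(\min_i\big(\|\bu-a_i\|+\max_lp_l-p_i\big),\,0,\dots,0\Big).
\]
This system has degree zero and is always solvable. A point with small residual is close to a unique $a_i$, and then $p_i>0$. So $k$ networks with small loss, combined by a partition of unity, give a self-map of $E$ that preserves every face and has image in the $(k-1)$-skeleton. A face-preserving self-map of a simplex is onto. Hence $k\ge d+1$.

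\section{Conclusion}
We have shown that a system with $n\geq2$ unknowns and nonzero degree can be solved across all of its bifurcations by $O(n\,q(D))$ equation-driven networks, and that this order is optimal. High-dimensional parameters and large numbers of branches therefore do not force the number of networks to grow beyond this bound.

Several questions remain open. The constants in \eqref{main} are not optimized, and we do not know whether $\kappa(n,1)=n+1$ for $n\ge3$. Our theorems concern the existence of the networks, and they give no bound on width and no guarantee for training. Finally, the networks return one approximate solution at each parameter, and it may be unstable. A future direction is to quantify the trade-off between the number of networks and their size.

\end{document}
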